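# The Limits of Certifying the TAP Free Energy in High-Dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Bayesian linear regression with a spherical prior, Yu and Liu (2025) bounded the non-concave Thouless–Anderson–Palmer (TAP) functional by a ridge functional with the same asymptotic maximum. Their bound can be evaluated on the data at hand, so it certifies global optimality at every temperature. We determine how much can be certified for other priors. For every compactly supported i.i.d. prior, sampling ratio and noise level, we give a scalar variational formula for a constant $U$ with three properties. A polynomial-time algorithm certifies that the TAP free energy is at most $U+\varepsilon$. No ridge majorant, even with data-dependent weights, achieves $U-\varepsilon$. No polynomial-time algorithm certifies $U-\varepsilon$, assuming that non-Gaussian component analysis with linearly many labelled samples is hard. The formula also gives the best certifiable bound for least squares with any separable penalty on a bounded interval. For finitely supported priors, $U$ equals the true free energy at high temperature and strictly exceeds it at low temperature, however large the sampling ratio.

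## 1 INTRODUCTION

Variational inference replaces posterior integration by optimization. When the sample size is proportional to the dimension, the mean-field objective needs an Onsager correction, which leads to the TAP functional (Krzakala et al., 2014). This functional is generally not concave. An optimizer supplies a lower bound on its maximum, but does not tell us how much higher the maximum could be.

Several results control this maximum in linear regression. For i.i.d. priors, Celentano et al. (2023) constructed a Bayes-optimal local maximizer and proved global concavity at high noise. For the spherical prior, Qiu and Sen (2023) identified the global maximum at high temperature. Yu and Liu (2025) reached all temperatures by dominating the functional with a ridge functional, and Liu and Yu (2026) reduced the error to $O_P(1/p)$. The ridge bound holds for every data set and is easy to compute. It therefore proves, for the data actually observed, that no substantially better solution exists. This suggests the following question:

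> *For a general prior, what is the best upper bound on the TAP free energy that can be verified efficiently from the data?*

We study the model
$$
y=X\beta+\sqrt\Delta\,z,\tag{1}
$$
where $X\in\mathbb R^{N\times p}$ has i.i.d. $\mathcal N(0,1/N)$ entries, $\beta\sim P_0^{\otimes p}$, $z\sim\mathcal N(0,I_N)$, and $N/p\to\alpha\in(0,\infty)$. Its free energy is
$$
F_p=\frac1p\ln\int e^{-\|y-Xb\|^2/2\Delta}\,P_0^{\otimes p}(db).
$$

The closest earlier result concerns the ground state of the Sherrington–Kirkpatrick model without external field. Bandeira, Kunisky and Wein (2020) showed, under a hardness assumption, that the top eigenvalue is the best efficient certificate. Ghosh et al. (2020) proved matching sum-of-squares lower bounds. In regression, semidefinite relaxations of nonconvex penalties were studied by Dong, Chen and Linderoth (2015), hardness of certifying restricted isometry by Wang, Berthet and Plan (2016), and the limits of convex estimators by Celentano and Montanari (2022). We know of no earlier matching bounds for certification in model (1).

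In this work we give such bounds for all bounded priors and all separable penalties on an interval. The signal makes the coordinates inequivalent, so the answer is no longer an eigenvalue. Our formula has one term for a mean vector and another for fluctuations spread over many directions. A similar split appears in the non-rigorous analysis of semidefinite programs by Javanmard, Montanari and Ricci-Tersenghi (2016).

The main step shows that the formula has near-minimizers that are stable fixed points of approximate message passing (AMP). We then hide a better solution near the AMP output by rotating the design separately on groups of coordinates. This extends the eigenspace rotation of Bandeira, Kunisky and Wein (2020). We neither assume nor address the conjecture of Krzakala et al. (2014) that the TAP maximum converges to the free energy.

Section 2 collects definitions and tools. Section 3 states the results, and Section 4 proves the main theorems. Section 5 compares the certifiable bound with the free energy, and Section 6 lists open questions.

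## 2 PRELIMINARIES

The prior $P_0$ is not a point mass and is supported in a compact interval $K$ of length $L$. We write "w.h.p." for "with probability tending to one". Constants $C$ depend only on $(\alpha,\Delta,K)$, and $\|X\|_{\rm op}\le C$ w.h.p. The scalars $\beta_0\sim P_0$ and $Z\sim\mathcal N(0,1)$ are independent.

### 2.1 TAP Free Energy

For $a\in K^p$, the TAP functional is
$$
f_{\rm TAP}(a)=\sup\Big\{-\frac{\|y-Xa\|^2}{2\Delta p}-\frac1p\sum_i{\rm KL}(Q_i\|P_0)-\frac\alpha2\ln\Big(1+\frac{\bar v}{\alpha\Delta}\Big)\Big\}.
$$
The supremum is over laws $Q_i$ with means $a_i$, and $\bar v$ is their average variance. Put $F_{\rm TAP}=\sup_af_{\rm TAP}(a)$.

A *penalty* is a measurable $\rho:K\to[0,\infty]$ that is finite somewhere. Set
$$
\mathcal E_\rho(a)=\frac{\|y-Xa\|^2}{2\Delta p}+\frac1p\sum_i\rho(a_i),\qquad {\rm OPT}(\rho)=\inf_{a\in K^p}\mathcal E_\rho(a).
$$
For $\gamma\in\Gamma:=[\alpha/(\alpha\Delta+L^2),1/\Delta]$, define
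$$
\Omega(\gamma)=\frac\alpha2\big(\ln(\gamma\Delta)+1-\gamma\Delta\big),\qquad
\rho_\gamma(x)=\inf_{Q\text{ with mean }x}\Big\{{\rm KL}(Q\|P_0)+\frac\gamma2{\rm Var}(Q)\Big\}.
$$
The last term of $f_{\rm TAP}$ equals $\max_{\gamma\in\Gamma}\{\Omega(\gamma)-\gamma\bar v/2\}$. Hence
$$
f_{\rm TAP}(a)=\max_{\gamma\in\Gamma}\{\Omega(\gamma)-\mathcal E_{\rho_\gamma}(a)\},\qquad \rho_\gamma\le\rho_{\gamma'}+L^2|\gamma-\gamma'|.\tag{2}
$$

### 2.2 RS Formula

Let $I(\gamma)$ be the mutual information between $\beta_0$ and $\beta_0+Z/\sqrt\gamma$. The replica symmetric (RS) formula (Reeves and Pfister, 2019; Barbier et al., 2019) states that, in probability,
$$
F_p\to F:=-\frac\alpha2+\max_{0<\gamma\le1/\Delta}\{\Omega(\gamma)-I(\gamma)\}.\tag{3}
$$
Fix a maximizer $\gamma_*$. By the I-MMSE identity, the scalar minimum mean squared error at $\gamma_*$ is $v_*=\alpha(1/\gamma_*-\Delta)$. In particular, $\gamma_*\in\Gamma$.

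### 2.3 Certificates

Following Bandeira, Kunisky and Wein (2020), an algorithm *certifies* $\Phi\le u$ if its output is at least $\Phi(X,y)$ on **every** input and is at most $u$ w.h.p. under (1). Lower bounds are certified in the same way. Algorithms use real arithmetic. They may sample from $P_0$ and from Gaussian laws, and may evaluate finitely many scalar functions that do not depend on $p$.

A *ridge majorant* is a function
$$
R(a)=-\frac{\|y-Xa\|^2}{2\Delta p}-\frac1p\sum_iq_i(a_i)
$$
with $R\ge f_{\rm TAP}$ on $K^p$, where the quadratic polynomials $q_i$ may depend on the data in any way. Yu and Liu (2025) use $q_i(x)=x^2/2+\text{const}$ for the spherical prior.

Our hardness statements rest on the following assumption.

**Conjecture 1.** *Fix $\theta>0$ and laws $\zeta_1,\dots,\zeta_k$ with mean $0$ and variance $1$, each a finitely supported law convolved with a nondegenerate Gaussian. We observe $\lceil r/\theta\rceil$ vectors in $\mathbb R^r$ from each of $k$ labelled classes. No polynomial-time test distinguishes the following hypotheses with error tending to zero as $r\to\infty$.*

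- *Null: all vectors are independent $\mathcal N(0,I_r)$.*
- *Alternative: given a uniformly random unit vector $w$, the vectors are independent. Those of class $j$ have law $\zeta_j$ along $w$ and are independently standard Gaussian on $w^\perp$.*

For $k=1$ this is non-Gaussian component analysis (Diakonikolas, Kane and Stewart, 2017). In general it is a form of the single-index problem with generative exponent at least three, for which the predicted sample complexity is at least of order $r^{3/2}$ (Damian et al., 2024). We assume hardness only for $O(r)$ samples. Appendix A shows that polynomial tests fail up to degree proportional to $r$.

### 2.4 Gaussian Comparison and State Evolution

**Lemma 1** (Gordon, 1985; Thrampoulidis et al., 2015). *Let $G$ be a standard Gaussian matrix, and let $g,h$ be independent standard Gaussian vectors. Let $t,u$ range over compact sets, with $w_t$ and $\psi(t,u)$ continuous. For every $c$,*
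$$
\mathbb P\Big[\min_t\max_u\,u^\top Gw_t+\psi<c\Big]\le2\,\mathbb P\Big[\min_t\max_u\,\|w_t\|g^\top u-\|u\|h^\top w_t+\psi\le c\Big].
$$

**Lemma 2** (Bayati and Montanari, 2011; Berthier et al., 2020). *Let the side information $\chi_1,\dots,\chi_p$ be independent of $(X,z)$, with empirical law converging in $W_2$ to the law of $\chi$. Let $f_t(x,\chi)$ be continuous, of linear growth, and uniformly Lipschitz in $x$. Fix $\Delta'\ge0$. Let $G_0=0$, and let $(G_t)_{t\ge1}$ be centered Gaussian, independent of $\chi$, with positive variances and*
$$
\mathbb E[G_{s+1}G_{t+1}]=\Delta'+\alpha^{-1}\mathbb E[f_s(G_s,\chi)f_t(G_t,\chi)].
$$
*Put $b_t=\alpha^{-1}\mathbb E\,\partial_xf_t(G_t,\chi)$. Starting from $x^0=0$ and $v^{-1}=0$, iterate*
$$
d^t_i=f_t(x^t_i,\chi_i),\qquad v^t=Xd^t+\sqrt{\Delta'}z-b_tv^{t-1},\qquad x^{t+1}=X^\top v^t-d^t.
$$
*Then, in probability, the empirical law of $(\chi_i,x_i^1,\dots,x_i^T)$ converges in $W_2$ to the law of $(\chi,G_1,\dots,G_T)$, and $\langle v^s,v^t\rangle/N\to\mathbb E[G_{s+1}G_{t+1}]$.*

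## 3 MAIN RESULT

Let $\nu$ be a random probability measure on $K$, coupled arbitrarily with $(\beta_0,Z)$. Denote its mean by $\mu$ and its standard deviation by $\sigma$; both are random variables. Define
$$
\mathcal L(\mu)=\frac1{2\Delta}\Big(\underbrace{\sqrt{\alpha\Delta+\mathbb E(\mu-\beta_0)^2}}_{R_0}-\underbrace{\mathbb E[Z\mu]/\sqrt\alpha}_{B_0}\Big)_+^2,\qquad
\mathcal T(\sigma)=\frac1{2\Delta}\Big(\underbrace{\sqrt{\mathbb E\sigma^2}}_{R_1}-\underbrace{\mathbb E\sigma/\sqrt\alpha}_{B_1}\Big)_+^2.
$$
Writing $\nu(\rho)=\int\rho\,d\nu$, set
$$
\mathcal A_\rho(\nu)=\mathbb E\,\nu(\rho)+\mathcal L(\mu)+\mathcal T(\sigma),\qquad V(\rho)=\inf_\nu\mathcal A_\rho(\nu),\qquad U=\max_{\gamma\in\Gamma}\{\Omega(\gamma)-V(\rho_\gamma)\}.\tag{4}
$$
Let $V_0(\rho)\ge V(\rho)$ be the infimum over random point masses. This is the usual Gordon bound. For convex $\rho$, Jensen's inequality gives $V=V_0$.

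**Theorem 1.** *Fix $P_0$ and $\alpha,\Delta,\varepsilon>0$.*

1. *A polynomial-time algorithm certifies $F_{\rm TAP}\le U+\varepsilon$.*
2. *W.h.p., every ridge majorant satisfies $\sup_{a\in\mathbb R^p}R(a)\ge U-\varepsilon$.*
3. *Under Conjecture 1, no polynomial-time algorithm certifies $F_{\rm TAP}\le U-\varepsilon$.*

Parts 1 and 3 come from a statement about general penalties. It covers integer least squares and, with a box constraint, $\ell_0$-penalized regression, MCP and SCAD.

**Theorem 2.** *For every penalty $\rho$ and $\varepsilon>0$, a polynomial-time algorithm certifies ${\rm OPT}(\rho)\ge V(\rho)-\varepsilon$. Under Conjecture 1, none certifies ${\rm OPT}(\rho)\ge V(\rho)+\varepsilon$.*

*Proof of Theorems 1 and 2.* Theorem 2 follows from Section 4.1 and Lemmas 5 and 7 below. By (2), applying its first assertion on a fine finite grid in $\Gamma$ gives part 1 of Theorem 1. Applying its second assertion at the maximizing $\gamma$ in (4) gives part 3. Part 2 is Lemma 8. ∎

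We next compare $U$ with $F$. Let $Q_Y$ be the law of $\beta_0$ given $Y=\beta_0+Z/\sqrt{\gamma_*}$, and let $m$ be its mean. Let $s(Y)$ be its sub-Gaussian variance proxy: the least $s$ such that $\int e^{t(x-m)}Q_Y(dx)\le e^{st^2/2}$ for all $t$.

**Corollary 1.** *We always have $U\ge F$. If $U=F$, then every bounded $f=f(Y)\ge0$ satisfies*
$$
\mathbb E\big[(\gamma_*-1/s(Y))f^2\big]\le2\,\mathcal T(f).\tag{5}
$$

The quantity $1/s(Y)-\gamma_*$ is the largest curvature of a quadratic that lies below $\rho_{\gamma_*}$ and touches it at $m$. For a standard Gaussian prior it equals $1$, the ridge weight of Yu and Liu (2025). For other priors it can be negative, and (5) limits how much negative weight the design can absorb.

**Corollary 2.**

- *(a) If $2L^2/\Delta+L^4/(\alpha\Delta^2)\le8$, then $U=F$.*
- *(b) If $P_0$ has finite support, then for every $\alpha$ we have $U>F$ for all sufficiently small $\Delta$. For each such $\Delta$ there is $\varepsilon>0$ such that, under Conjecture 1, the bound $F_p\le F+\varepsilon$ cannot be certified in polynomial time, although it holds w.h.p.*
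- *(c) If $P_0$ is uniform on $\{\pm1\}$ and $1/2<\alpha<1$, there is $c>0$ such that, for all sufficiently small $\Delta$, $F_{\rm TAP}\le U-c$ w.h.p.*

The corollaries are proved in Section 5.

## 4 PROOF OF THE MAIN RESULT

### 4.1 Reduction to a Finite Alphabet

Partition $K$ into finitely many intervals of length at most $\varepsilon$. In each interval where $\rho$ is finite somewhere, choose a point within $\varepsilon$ of minimizing $\rho$ there. Let $A$ be the set of chosen points, and let $\rho_A$ equal $\rho$ on $A$ and $\infty$ elsewhere. Rounding to $A$ shows that, for every input,
$$
0\le{\rm OPT}(\rho_A)-{\rm OPT}(\rho)\le C\varepsilon\big(1+\|X\|_{\rm op}^2+\|y\|^2/p\big).
$$
The right side is computable and is at most $C\varepsilon$ w.h.p.

Rounding $\nu$ changes each of $\mu$ and $\sigma$ by at most $\varepsilon$. Thus $0\le V(\rho_A)-V(\rho)\le C\varepsilon$, and likewise for $V_0$. In the rest of Section 4 we may therefore assume that $\rho$ is finite exactly on a finite set $A$.

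### 4.2 The Certificate

For $\sigma\in\mathbb R_+^p$, put $e(\sigma)=(\|\sigma\|_2-\|\sigma\|_1/\sqrt N)_+$.

**Lemma 3.** *For every $\varepsilon>0$, w.h.p., all laws $\nu_1,\dots,\nu_p$ on $A$, with means $\mu_i$ and standard deviations $\sigma_i$, satisfy*
$$
\frac1p\sum_i\nu_i(\rho)+\frac{\|y-X\mu\|^2+e(\sigma)^2}{2\Delta p}\ge V(\rho)-\varepsilon.
$$
*Also, ${\rm OPT}(\rho)\ge V_0(\rho)-\varepsilon$ w.h.p.*

*Proof.* Condition on $\beta$. Take $G=[\sqrt NX,\ z]$ and $w=(\mu-\beta,-\sqrt{N\Delta})/\sqrt{Np}$. Then
$$
\frac{\|y-X\mu\|^2}{2\Delta p}\ge\max_{\|u\|\le C}\Big\{u^\top Gw-\frac\Delta2\|u\|^2\Big\}.
$$
Apply Lemma 1 with $t=(\nu_1,\dots,\nu_p)$. For large $C$, it replaces this maximum by
$$
\frac1{2\Delta}\Big(\sqrt{\alpha\Delta+\|\mu-\beta\|^2/p}-\frac1{p\sqrt\alpha}\sum_ih_i(\mu_i-\beta_i)\Big)_+^2+o_P(1),
$$
uniformly in $t$.

The empirical law of $(\beta_i,h_i)$ converges in $W_2$ to the law of $(\beta_0,Z)$. So a uniform index $i$ can be coupled with $(\beta_0,Z)$ in such a way that $(\beta_i,h_i)-(\beta_0,Z)$ has $L^2$ norm $o_P(1)$. Under this coupling, the comparison objective equals $\mathcal A_\rho(\nu_i)+o_P(1)\ge V(\rho)+o_P(1)$, uniformly in $t$. Restricting to point masses gives the second assertion. ∎

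The next lemma uses the strong concentration of averages over many directions, an idea familiar from Subag (2018).

**Lemma 4.** *For every $\varepsilon>0$ there is $\theta>0$ with the following property. W.h.p., every $S\succeq0$ with $\|S\|_{\rm op}\le\theta p$ and $\sigma_i:=\sqrt{S_{ii}}\le L$ satisfies*
$$
{\rm tr}(XSX^\top)\ge e(\sigma)^2-\varepsilon p.
$$

*Proof.* Fix $\delta\in(0,1)$. First consider a fixed $\sigma$ with entries in $\delta\mathbb N\cap[\delta,L+1]$. Let $\kappa=\sqrt{\|\sigma\|_1/N}$ and $\|d\|_\sigma^2=\sum_id_i^2/\sigma_i$. By Cauchy–Schwarz,
$$
\frac{h^\top d}{\sqrt N}\le\Big(\frac1N\sum_i\sigma_ih_i^2\Big)^{1/2}\|d\|_\sigma=(\kappa+o_P(1))\|d\|_\sigma .
$$
Also $\|d\|_\sigma\le\delta^{-1/2}\|d\|$. Apply Lemma 1 with both variables on unit spheres. For $p$ larger than a threshold independent of $\sigma$, with probability at least $1/2$,
$$
\|Xd\|+\kappa\|d\|_\sigma\ge(1-\delta)\|d\|\quad\text{for all }d.
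$$
Apply this to the columns of $S^{1/2}$ and use Minkowski's inequality. Every $S\succeq0$ with diagonal $(\sigma_i^2)$ then satisfies
$$
\|XS^{1/2}\|_F\ge(1-\delta)\|\sigma\|_2-\|\sigma\|_1/\sqrt N.
$$

The minimum of the left side over those $S$ with $\|S\|_{\rm op}\le2\theta p$ is a $\sqrt{2\theta p/N}$-Lipschitz function of $\sqrt NX$. By Gaussian concentration about the median, it falls below $e(\sigma)-(L+2)\delta\sqrt p$ with probability at most $e^{-\delta^2N/4\theta}$. For small $\theta$, this permits a union bound over the at most $((L+1)/\delta)^p$ choices of $\sigma$.

For general $S$, add a diagonal matrix with entries in $[0,C\delta]$ that rounds each $\sigma_i$ up to the grid. This changes ${\rm tr}(XSX^\top)$ and $e(\sigma)^2$ by at most $C\delta p$, and keeps the operator norm below $2\theta p$. Choose $\delta$ small. ∎

**Lemma 5.** *For every $\varepsilon>0$, a semidefinite program of polynomial size certifies ${\rm OPT}(\rho)\ge V(\rho)-\varepsilon$.*

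*Proof.* Fix an integer $\ell$. The variables of the program are mutually consistent laws for $a_T\in A^T$, over all $T\subset[p]$ with $|T|\le\ell+2$. Write $\tilde{\mathbb E}$ for the associated expectation and set $a_0=1$. Require
$$
\big(\tilde{\mathbb E}[\mathbf 1\{a_T=b\}\,a_ia_j]\big)_{0\le i,j\le p}\succeq0\qquad(|T|\le\ell,\ b\in A^T),
$$
and minimize $\tilde{\mathbb E}\,\mathcal E_\rho(a)$. Point masses are feasible, so the value never exceeds ${\rm OPT}(\rho)$. The feasible set is bounded, and the value can be approximated to any fixed additive error in polynomial time.

To bound the value from below, we use the conditioning argument of Barak, Raghavendra and Steurer (2011) and Raghavendra and Tan (2012). Fix a feasible point. For independent uniform indices $i,i_1,\dots,i_{\ell+1}$, the chain rule gives
$$
\sum_{t=0}^{\ell}\mathbb E\,I(a_i;a_{i_{t+1}}\mid a_{i_1},\dots,a_{i_t})\le\ln|A|.
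$$
Hence some $T$ with $|T|\le\ell$ satisfies $p^{-2}\sum_{i,j}I(a_i;a_j\mid a_T)\le\ln|A|/\ell$.

Given $a_T$, let $\nu_i$, $\mu$ and $S\succeq0$ be the conditional marginals, mean and covariance. Pinsker's inequality gives $\mathbb E\|S\|_F^2\le Cp^2\ln|A|/\ell$. Therefore $\|S\|_{\rm op}\le\theta p$, except with probability $C\ln|A|/(\ell\theta^2)$ over $a_T$.

The objective is the average over $a_T$ of the nonnegative quantity
$$
\frac1p\sum_i\nu_i(\rho)+\frac{\|y-X\mu\|^2+{\rm tr}(XSX^\top)}{2\Delta p}.
$$
On the events of Lemmas 3 and 4, this quantity is at least $V(\rho)-C\varepsilon$ whenever $\|S\|_{\rm op}\le\theta p$. Take $\ell$ large and rescale $\varepsilon$. ∎

### 4.3 A Stable Near-Minimizer

For the matching bound we must realize the mean $\mu$ algorithmically. We show that it can be chosen as a stable fixed point of state evolution.

**Lemma 6.** *For every $\varepsilon>0$ there are $\omega>0$ and a measure $\nu$ depending only on $Y=\beta_0+\omega Z$ such that $\mathcal A_\rho(\nu)\le V(\rho)+\varepsilon$. Its mean is a nondecreasing Lipschitz function $\eta(Y)$, and*
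$$
\omega^2=\Delta+\frac{\mathbb E(\eta(Y)-\beta_0)^2}\alpha,\qquad b:=\frac{\mathbb E\eta'(Y)}\alpha<1,\qquad\mathbb E\eta'(Y)^2<\alpha.\tag{6}
$$
*Moreover, $\mathcal L(\mu)=\alpha\omega^2(1-b)^2/2\Delta$.*

*Proof.* The case $|A|=1$ is immediate, so assume $|A|\ge2$. Put $\phi(x,B)=(\sqrt{x_+}-B)_+^2/2\Delta$. For $\delta>0$, minimize
$$
\mathbb E\Big[\nu(\rho)+\frac\delta2\mu^2-\delta\sigma\Big]+\phi(R_0^2+t,B_0)+\phi(R_1^2-t,B_1)\tag{7}
$$
over $t\ge0$ and joint laws of $(\beta_0,Z,\nu)$. A minimizer exists by weak compactness and coercivity in $t$. We will show that $t=0$ there. This gives $\mathcal A_\rho(\nu)\le V(\rho)+C\delta$.

*Optimality conditions.* At the minimizer, $B_1>0$. Otherwise, mixing $\nu$ with weight $u$ of the uniform law on $A$ gains order $\delta\sqrt u$ at a cost $O(u)$. Both $\phi$ terms are therefore continuously differentiable near the minimizer. Write their derivatives in the first argument as $g_0/2$ and $g_1/2$, and set
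$$
\omega=\sqrt{(R_0^2+t)/\alpha},\quad\omega_1=\sqrt{(R_1^2-t)_+/\alpha},\quad\tau=g_1\omega_1+\delta,\quad\kappa=g_0-g_1+\delta.
$$
Varying $t$ shows that $g_0\ge g_1\ge0$, and that $g_0=g_1$ if $t>0$.

All expectations in (7) are affine under mixtures of joint laws, so the minimizer also minimizes the linearization of (7). Thus, almost surely, $\nu$ minimizes
$$
\ell(\nu)+\frac\kappa2\mu^2-g_0Y\mu-\tau\sigma,\qquad\ell(\nu)=\int\Big(\rho(x)+\frac{g_1}2x^2\Big)\nu(dx).\tag{8}
$$
Every minimizer of (8) has $\sigma>0$, by the same mixing argument.

*Regularity.* Let $\nu$ and $\nu'$ minimize (8) at $Y$ and $Y'$, and put $u=\mu'-\mu$. Differentiating along the segment from $\nu$ to $\nu'$ gives
$$
\ell(\nu')-\ell(\nu)+(\kappa\mu-g_0Y)u-\frac\tau{2\sigma}(\sigma'^2-\sigma^2+u^2)\ge0.
$$
Adding the same inequality with the roles exchanged, we obtain
$$
g_0(Y'-Y)u\ge\Big(\kappa+\frac\tau{2\sigma}+\frac\tau{2\sigma'}\Big)u^2+\frac\tau2(\sigma'^2-\sigma^2)\Big(\frac1\sigma-\frac1{\sigma'}\Big).
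$$
The last term is positive unless $\sigma=\sigma'$. Taking $Y'=Y$ shows that $(\mu,\sigma)$ is determined by $Y$, and it is continuous in $Y$ by compactness. The inequality also shows that $\mu=\eta(Y)$ is Lipschitz, and that $x:=\eta'(Y)$ satisfies
$$
0\le x\le\frac{g_0}{g_0-g_1+\tau/\sigma}.\tag{9}
$$
Replacing $\nu$ by $\mathbb E[\nu\mid Y]$ changes none of $\mu$, $\sigma$ and $\mathbb E\nu(\rho)$.

*Stability.* If $g_0=0$, then $\mu$ is constant, so $B_0=0$ and $g_0=1/\Delta$, a contradiction. Hence $\Delta g_0=1-B_0/(\sqrt\alpha\,\omega)>0$. Gaussian integration by parts gives $B_0=\omega\,\mathbb Ex/\sqrt\alpha$, so
$$
\mathbb Ex=\alpha(1-\Delta g_0)<\alpha.\tag{10}
$$
If $g_1=0$, then $t=0$, and (9) gives $x<1$. Hence $\mathbb Ex^2\le\mathbb Ex<\alpha$.

Suppose that $g_1>0$, and put $\vartheta=1-g_1/g_0\in[0,1)$. In this case $\mathbb E\sigma=\alpha\omega_1(1-\Delta g_1)$. By (9), $\vartheta x<1$ and
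$$
\mathbb E\frac x{1-\vartheta x}\le\frac{g_0\,\mathbb E\sigma}\tau<\alpha\Big(\frac{g_0}{g_1}-\Delta g_0\Big).
$$
Subtracting (10) yields
$$
\vartheta\,\mathbb E\frac{x^2}{1-\vartheta x}<\frac{\alpha\vartheta}{1-\vartheta}.
$$
This forces $\vartheta>0$, and hence $t=0$. Finally,
$$
x^2\le(1-\vartheta)^2\frac{x^2}{1-\vartheta x}+\vartheta x,
$$
because the difference of the two sides is $\vartheta x(x-1)^2/(1-\vartheta x)$. Taking expectations gives $\mathbb Ex^2<(1-\vartheta)\alpha+\vartheta\alpha=\alpha$.

Since $t=0$, we have $R_0=\sqrt\alpha\,\omega$ and $B_0=bR_0$. This gives the remaining assertions. ∎

### 4.4 Quiet Planting

**Lemma 7.** *For every $\varepsilon>0$ there are a testing problem as in Conjecture 1 and a polynomial-time map from its instances to pairs $(X',y)$, with $p=\lceil r/\theta\rceil$, such that:*

- *under the null, $(X',y)$ has exactly the law (1);*
- *under the alternative, ${\rm OPT}(\rho)\le V(\rho)+C\varepsilon$ w.h.p. on the input $(X',y)$.*

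A certificate for ${\rm OPT}(\rho)\ge V(\rho)+2C\varepsilon$ would thus distinguish the two hypotheses.

*Proof.* Take $\omega,\nu,\eta,b$ from Lemma 6. Partition $\mathbb R$ into nondegenerate intervals $J_1,\dots,J_k$, and let $j(Y)$ index the interval containing $Y$. Put $\pi_j=\mathbb P[Y\in J_j]$ and $\nu_j=\mathbb E[\nu\mid Y\in J_j]$, with mean $\mu_j$ and variance $\sigma_j^2$. By martingale convergence, the partition can be chosen so that
$$
\mathbb E(\mu-\mu_{j(Y)})^2+\mathbb E(\sigma-\sigma_{j(Y)})^2\le\varepsilon^2.
$$
Set $s_j=(\sigma_j^2+\varepsilon^2)^{1/2}$. Let $\zeta_j$ be the law of $(M-\mu_j+\varepsilon Z')/s_j$, where $M\sim\nu_j$ and $Z'\sim\mathcal N(0,1)$ are independent.

We will choose $T$ large and then $\theta$ small. Constants $C'$ may depend on everything except $\theta$ and $p$. The reduction begins by sampling its own $(X,\beta,z)$ and forming $y$.

*Step 1: the mean.* Let $z^0$ be a fresh standard Gaussian vector. Starting from $Y^0=\beta+\omega z^0$ and $u^{-1}=0$, iterate
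$$
a^t=\eta(Y^t),\qquad u^t=y-Xa^t+b\,u^{t-1},\qquad Y^{t+1}=a^t+X^\top u^t.
$$
This is Lemma 2 with $d^t=\beta-a^t$ and $\Delta'=\Delta$. By (6), the coordinates of $Y^t$ have limiting law $\beta_0+\omega Z_t$, with $Z_t$ standard Gaussian.

We follow the convergence argument of Bolthausen (2014). The correlations $\kappa_t=\mathbb E[Z_tZ_{t+1}]$ satisfy $\kappa_0=0$ and $\kappa_{t+1}=\Theta(\kappa_t)$, where
$$
\omega^2\Theta(\kappa)=\Delta+\alpha^{-1}\mathbb E\big[(\eta(\beta_0+\omega Z)-\beta_0)(\eta(\beta_0+\omega\tilde Z)-\beta_0)\big]
$$
and $Z,\tilde Z$ have correlation $\kappa$. Hermite expansion shows that $\Theta$ is nonnegative, nondecreasing and convex on $[0,1]$. By (6), $\Theta(1)=1$ and $\Theta'(1)=\mathbb E\eta'(Y)^2/\alpha<1$. Hence $\kappa_t\to1$.

We have $\|y-Xa^T\|^2/p\to\alpha\omega^2(1-2b\kappa_T+b^2)$. Put $I_j=\{i:Y_i^T\in J_j\}$, and set $\bar a_i=\mu_j$ for $i\in I_j$. Then $|I_j|/p\to\pi_j$. For large $T$, w.h.p.,
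$$
\frac{\|y-Xa^T\|^2}{2\Delta p}\le\mathcal L(\mu)+\varepsilon,\qquad\|a^T-\bar a\|\le2\varepsilon\sqrt p.\tag{11}
$$

Let $\mathcal H$ be generated by $\beta,z,z^0,X\beta$ and by $Xa^t,X^\top u^t$ for $t\le T$. Let $P_1$ project onto the orthogonal complement of the $u^t$, and $P_2$ onto that of $\beta$ and the $a^t$. Define
$$
\tilde X=P_1XP_2+X''-P_1X''P_2,
$$
where $X''$ is a fresh copy of $X$. By Gaussian conditioning, $\tilde X$ has the law of $X$ and is independent of $\mathcal H$. Moreover,
$$
X=\bar X+P_1\tilde XP_2,\tag{12}
$$
where $\bar X$ is $\mathcal H$-measurable and has its rows in $\mathcal S={\rm span}\{\beta,a^t,X^\top u^t:t\le T\}$. The matrix $X-\tilde X$ has bounded rank and, w.h.p., bounded norm.

*Step 2: the fluctuations.* Let $D$ be diagonal with entry $s_j$ on $I_j$. Put $\bar s^2=\sum_j\pi_js_j^2$ and $\lambda=\sum_j\pi_js_j/(\sqrt\alpha\,\bar s)$. For an independent $\xi\sim\mathcal N(0,I_p)$, start from $d^0=D\xi$ and $v^{-1}=0$, and iterate
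$$
v^t=\tilde Xd^t+\lambda v^{t-1},\qquad d^{t+1}=-\frac{\sqrt\alpha}{\bar s}D(\tilde X^\top v^t-d^t).
$$
Apply Lemma 2 with $\Delta'=0$. By induction, $\langle v^s,v^t\rangle/p\to\bar s^2\mathbf 1\{s=t\}$. The limiting empirical law of $(d_i^0,\dots,d_i^T)$ on $I_j$ is $\mathcal N(0,s_j^2I)$.

We sum these orthogonal iterates, as in Montanari (2019). Choose $c_t\propto\min(1,1/\lambda)^t$ with $\sum_{t=0}^Tc_t^2=1$, and set $c_{T+1}=0$. Then $\sum_tc_td^t=W\xi$, where $W$ is a fixed polynomial in $D$ and $\tilde X^\top\tilde X$. In particular, $\|W\|_{\rm op}\le C'$ w.h.p. Since $\tilde Xd^t=v^t-\lambda v^{t-1}$,
$$
\frac{\|\tilde XW\xi\|^2}p\to\bar s^2\sum_{t=0}^T(c_t-\lambda c_{t+1})^2\le\bar s^2\Big((1-\lambda)_+^2+\frac1{T+1}\Big).
$$
A quadratic form in $\xi$ with a bounded matrix has variance $O(p)$, so we may pass to its expectation over $\xi$. Let $W_j$ consist of the rows of $W$ indexed by $I_j$. For large $T$, w.h.p.,
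$$
\frac{\|\tilde XW\|_F^2}{2\Delta p}\le\mathcal T(\sigma)+C\varepsilon,\qquad\frac{\|W_j\|_F^2}p=\pi_js_j^2+o_P(1).\tag{13}
$$

*Step 3: the rotation.* Form $G\in\mathbb R^{p\times r}$ by placing observed vectors of class $j$ in the rows $I_j$. Draw an independent standard Gaussian matrix $\Xi\in\mathbb R^{p\times r}$. Let $E_j$ be the space of vectors supported on $I_j$ and orthogonal to $\mathcal S$. Let $\Pi_j$ project onto $E_j$, and put $\Pi=\sum_j\Pi_j$. The matrix $I-\Pi$ has bounded rank.

For a matrix $B$ of bounded norm that is independent of $\Xi$, the Hanson–Wright inequality and a net of the unit sphere give, w.h.p.,
$$
\big\|\Xi^\top B^\top B\,\Xi-\|B\|_F^2I_r\big\|_{\rm op}\le C'\sqrt\theta\,p.
$$
By (13), all singular values of $\Pi_jW\Xi$ are therefore within $C'\sqrt{\theta p}$ of $s_j\sqrt{\pi_jp}$.

The same holds for $\Pi_jDG$ under the null. It also holds under the alternative. There, the $(w,w)$ entry of $G^\top\Pi_jG$ is $\pi_jp+o_P(p)$, the $(w,w^\perp)$ block has norm $O(\sqrt{pr})$ w.h.p., and the remaining block has its null law.

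Let $\mathcal G=\prod_j{\rm O}(E_j)$, acting as the identity on the complement of the $E_j$. Write ${\rm pol}(B)=B(B^\top B)^{-1/2}$. Draw $O$ uniformly from the elements of $\mathcal G$ that satisfy
$$
O\,{\rm pol}(\Pi_jDG)={\rm pol}(\Pi_jW\Xi)\quad\text{for all }j.
$$
If one of these matrices is rank deficient, draw $O$ uniformly from $\mathcal G$. For small $\theta$, the singular value bounds give, w.h.p.,
$$
\|O\Pi DG-\Pi W\Xi\|_{\rm op}\le\varepsilon\sqrt p.\tag{14}
$$
The reduction outputs $X'=XO$ and $y$. Since $O$ fixes $\mathcal S$ pointwise, $X'a^T=Xa^T$.

*Step 4: the null.* Given $(\mathcal H,\tilde X,\Xi)$, the matrices ${\rm pol}(\Pi_jDG)$ are independent uniform frames in the spaces $E_j$. Hence, given $\mathcal H$, the matrix $O$ is uniform on $\mathcal G$ and independent of $\tilde X$. It satisfies $\bar XO=\bar X$ and commutes with $P_2$. By (12),
$$
X'=\bar X+P_1(\tilde XO)P_2,
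$$
which has the same conditional law as $X$. Since $y$ is $\mathcal H$-measurable, $(X',y)$ has the law (1).

*Step 5: the alternative.* Put $d=DGw$ and $\xi=\Xi w$. The vector $\xi$ is standard Gaussian and independent of $(\mathcal H,\tilde X)$. Given $\mathcal H$, the coordinates of $d$ are independent and centered, with bounded variances. By the rank bounds above, the vectors $(I-\Pi)d$, $(I-\Pi)W\xi$ and $(X-\tilde X)W\xi$ have norm $O_P(1)$. Thus (14) gives, w.h.p.,
$$
\|X'd-\tilde XW\xi\|\le C\varepsilon\sqrt p.
$$
The independence of $\xi$ also gives
$$
\|y-Xa^T-\tilde XW\xi\|^2=\|y-Xa^T\|^2+\|\tilde XW\|_F^2+o_P(p).
$$

By the definition of $\zeta_j$, we can write $d=M-\bar a+\varepsilon Z'$, where $Z'$ is a standard Gaussian vector and $M\in A^p$ has independent coordinates of law $\nu_j$ on $I_j$. Then $\|M-a^T-d\|\le4\varepsilon\sqrt p$ w.h.p., and $p^{-1}\sum_i\rho(M_i)\to\mathbb E\nu(\rho)$. Combining these facts with (11) and (13), we find that on the input $(X',y)$, w.h.p.,
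$$
\mathcal E_\rho(M)\le\mathbb E\nu(\rho)+\mathcal L(\mu)+\mathcal T(\sigma)+C\varepsilon\le V(\rho)+C\varepsilon.\qquad∎
$$

### 4.5 Ridge Majorants

**Lemma 8.** *W.h.p., every ridge majorant has supremum at least $U-C\varepsilon$.*

*Proof.* Let $\gamma$ attain the maximum in (4). Run the construction of Lemma 7 under the null, for the discretization of $\rho_\gamma$. Since $(X',y)$ has the law (1), it suffices to prove the claim for this pair.

Let $\hat G$ have rows $\sigma_jG_i/\|G_i\|$ for $i\in I_j$. W.h.p., $\|\hat G-DG/\sqrt r\|_F\le2\varepsilon\sqrt p$. By (14) and the rank bounds,
$$
\|X'\hat G\|_F\le\|\tilde XW\Xi\|_F/\sqrt r+C\varepsilon\sqrt p\le\|\tilde XW\|_F+C\varepsilon\sqrt p .
$$

Fix the data and a ridge majorant $R$. Let $M$ have independent coordinates of law $\nu_j$ on $I_j$, and let $M'\sim\mathcal N(\bar a,\hat G\hat G^\top)$. The variables $M_i$ and $M_i'$ have equal means and variances, so $\mathbb Eq_i(M_i')=\mathbb Eq_i(M_i)$.

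By (2), $p^{-1}\sum_iq_i(a_i)\le p^{-1}\sum_i\rho_\gamma(a_i)-\Omega(\gamma)$ on $K^p$. Therefore
$$
\sup R\ge\mathbb ER(M')\ge\Omega(\gamma)-\frac1p\sum_i\mathbb E\rho_\gamma(M_i)-\frac{\|y-X'\bar a\|^2+\|X'\hat G\|_F^2}{2\Delta p}.
$$
The right side does not depend on $R$. By (11) and (13), it is at least $U-C\varepsilon$ w.h.p. ∎

## 5 THE CERTIFICATION GAP

In this section $Y=\beta_0+Z/\sqrt{\gamma_*}$. For a law $Q$ with mean $m'$, Bayes' formula gives
$$
{\rm KL}(Q\|P_0)+\frac{\gamma_*}2{\rm Var}(Q)=\rho_{\gamma_*}(m)+{\rm KL}(Q\|Q_Y)+\gamma_*(Y-m)(m'-m)-\frac{\gamma_*}2(m'-m)^2.\tag{15}
$$
In particular, $\mathbb E\rho_{\gamma_*}(m)=I(\gamma_*)+\gamma_*v_*/2$.

At $\mu=m$ we have $R_0^2=\alpha/\gamma_*$ and $B_0=(1-\gamma_*\Delta)R_0$. Hence $\mathcal L(m)=\alpha\gamma_*\Delta/2$, and
$$
\Omega(\gamma_*)-\mathcal A_{\rho_{\gamma_*}}(\delta_m)=F,\qquad\nabla\mathcal L(m)=-\gamma_*(Y-m),\tag{16}
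$$
where the gradient is taken in $L^2$.

*Proof of Corollary 1.* The bound $U\ge F$ follows from (16). Suppose that $f$ violates (5). It still does so with $1/s+\varepsilon$ in place of $1/s$, for some $\varepsilon>0$.

By the duality between sub-Gaussian bounds and relative entropy (Bobkov and Götze, 1999), $1/s(Y)$ is the infimum of $2{\rm KL}(Q\|Q_Y)/(m'-m)^2$ over exponential tilts $Q$ of $Q_Y$. Choose measurably a tilt within $\varepsilon$ of this infimum. Setting $f=0$ where $|m'-m|$ is sufficiently small preserves the violation. We may thus assume that $q=f^2/(m'-m)^2$ is bounded.

Let $\nu_t=(1-tq)\delta_m+tq\,\delta_{m'}$. Its standard deviation is $\sqrt t\,f\,(1+O(t))$. The terms linear in $m'-m$ cancel by (15) and (16), leaving
$$
\mathcal A_{\rho_{\gamma_*}}(\nu_t)\le\mathcal A_{\rho_{\gamma_*}}(\delta_m)+\frac t2\Big(\mathbb E\big[(1/s+\varepsilon-\gamma_*)f^2\big]+2\mathcal T(f)\Big)+o(t).
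$$
The coefficient of $t$ is negative, so $U>F$. ∎

*Proof of Corollary 2.* **(a)** Given $\gamma$ and $\nu$, draw $M\sim\nu$ and let $Q$ attain $\rho_\gamma(M)$. Put $\bar v=\mathbb E{\rm Var}(Q)$. Taylor expansion at $v_*$ gives
$$
\Omega(\gamma)-\frac{\gamma\bar v}2\le-\frac\alpha2\ln\Big(1+\frac{\bar v}{\alpha\Delta}\Big)\le\Omega(\gamma_*)-\frac{\gamma_*\bar v}2+\frac{(\bar v-v_*)^2}{4\alpha\Delta^2}.
$$
Since $\mathcal L$ is convex and $\mathcal T\ge0$, equations (15) and (16) imply
$$
\Omega(\gamma)-\mathcal A_{\rho_\gamma}(\nu)\le F-\mathbb E\,{\rm KL}(Q\|Q_Y)+\frac{\mathbb E(M-m)^2}{2\Delta}+\frac{(\bar v-v_*)^2}{4\alpha\Delta^2}.
$$
Let $t$ be the total variation distance between $Q$ and $Q_Y$. Then ${\rm KL}(Q\|Q_Y)\ge2t^2$, $|M-m|\le Lt$, and $|\bar v-v_*|\le L^2\,\mathbb Et$. Under the stated condition, the right side is at most $F$.

**(b)** Let $H$ be the entropy of $P_0$, and let $x_0$ and $x_0+d$ be a closest pair of atoms. All limits are taken as $\Delta\to0$.

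Comparing $\gamma_*$ with $1/\Delta$ in (3) gives $\Omega(\gamma_*)\ge I(\gamma_*)-H$. This first shows that $\gamma_*\to\infty$, and then that $\gamma_*\Delta\to1$. Rounding $Y$ to the nearest atom fails with probability at most $e^{-\gamma_*d^2/8}$. Fano's inequality therefore gives
$$
F\le-H-\alpha/2+e^{-(1-o(1))d^2/8\Delta}.\tag{17}
$$

Let $\rho(x)=-\ln P_0(\{x\})$. Then $U\ge-V(\rho)$, because $\rho_{1/\Delta}\le\rho$. Also $F_p\ge-{\rm OPT}(\rho)$ on every input. By Theorem 2, both assertions follow once we show that $-V(\rho)>F$.

Choose $u>0$ small enough that $k:=(\sqrt{1+u^2}-u/\sqrt\alpha)_+^2<1$. Fix $\lambda\in(k,1)$ and $t\in(0,\lambda-k)$. The event $\{\beta_0=x_0,\ Z\ge\lambda d/(2\sqrt\Delta)\}$ has probability
$$
q=e^{-(\lambda^2+o(1))d^2/8\Delta}.
$$
On this event take $\nu=(1-t)\delta_{x_0}+t\,\delta_{x_0+d}$. Elsewhere, start from $\delta_{\beta_0}$ and move mass $qtu^2d^2/(\beta'-\beta_0)^2$ to another atom $\beta'$. Then $\mathbb E\nu(\rho)=H+O(q)$, and
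$$
R_0^2=\alpha\Delta+(1+o(1))\,qt^2d^2,\qquad B_0=(1+o(1))\frac{qt\lambda d^2}{2\sqrt{\alpha\Delta}},
$$
$$
R_1^2\le(1+u^2+o(1))\,qtd^2,\qquad B_1=(u+o(1))\,d\sqrt{qt/\alpha}.
$$
It follows that, for small $\Delta$,
$$
V(\rho)\le H+\frac\alpha2+O(q)+\frac{qtd^2}{2\Delta}\big(t-\lambda+k+o(1)\big)\le H+\frac\alpha2-q.
$$
Since $\lambda<1$, comparison with (17) gives $-V(\rho)>F$.

**(c)** Let $\nu$ put mass $t\sqrt\Delta\,(1-u\,{\rm sign}(\beta_0Z))$ on $-\beta_0$ and the rest on $\beta_0$. As $\Delta\to0$,
$$
\frac{B_1}{R_1}\to\frac{\sqrt{1+u}+\sqrt{1-u}}{2\sqrt\alpha}.
$$
Since $\alpha<1$, this limit exceeds $1$ for small $u>0$, and then $\mathcal T(\sigma)=0$. Also,
$$
\mathcal L(\mu)\le\tfrac12\big(\sqrt{\alpha+8t^2}-2tu\,\mathbb E|Z|/\sqrt\alpha\big)_+^2.
$$
For small $t>0$, the right side equals $\alpha/2-2c$ for some $c>0$. Hence $U\ge-\ln2-\alpha/2+2c$ for small $\Delta$.

Conversely, Lemma 3 and (2) give $F_{\rm TAP}\le\max_\gamma\{\Omega(\gamma)-V_0(\rho_\gamma)\}+o_P(1)$. Consider $(\gamma,\mu)$ such that $\Omega(\gamma)-\mathbb E\rho_\gamma(\mu)-\mathcal L(\mu)\ge-\ln2-\alpha/2$. The three terms are nonpositive, so each is $O(1)$. Thus $1/\gamma=O(\Delta)$ and $\mathbb E(1-\mu^2)=O(\Delta)$, which gives $\mathbb E\rho_\gamma(\mu)\ge\ln2-o(1)$.

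Since $\beta_0(\mu-\beta_0)\le0$, Cauchy–Schwarz gives $B_0\le R_0/\sqrt{2\alpha}$. As $\alpha>1/2$, it follows that $R_0^2=O(\Delta)$. The identity $2|\mu-\beta_0|=(\mu-\beta_0)^2+1-\mu^2$ then yields $\mathbb E|\mu-\beta_0|=O(\Delta)$. By Hölder's inequality, $B_0=O(\Delta^{3/4})$, so $\mathcal L(\mu)\ge\alpha/2-o(1)$. The maximum is therefore at most $-\ln2-\alpha/2+o(1)$. ∎

## 6 CONCLUSION

Under Conjecture 1, formula (4) is the best bound on the TAP free energy that can be certified in polynomial time. The certificate itself and the lower bound for ridge majorants are unconditional. In particular, the ridge argument that reaches the free energy at all temperatures for the spherical prior cannot do so for any finitely supported prior, at any sampling ratio.

Two questions remain open. First, our algorithm bounds $F_{\rm TAP}$, whereas for $F_p$ we prove only the hardness statement in Corollary 2(b). We do not know whether $U$ is also the optimal certifiable bound for $F_p$. Second, the degree of the running time grows as $\varepsilon\to0$. It would be useful to know for which priors a single ridge majorant already attains $U$.

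# Supplementary Materials

## A LOW-DEGREE EVIDENCE FOR CONJECTURE 1

We record the standard low-degree computation (compare Damian et al., 2024). Let $n=\lceil r/\theta\rceil$, and let $\Lambda^{\le D}$ be the projection of the likelihood ratio onto polynomials of degree at most $D$, in $L^2$ of the null law.

Each $\zeta_j$ has a bounded density relative to $\mathcal N(0,1)$. Its normalized Hermite coefficients $c_{jl}$ vanish for $l=1,2$, and $\sum_lc_{jl}^2\le B$ for some finite $B$. Let $t=\langle w,w'\rangle$ for independent uniform unit vectors. Then $\|\Lambda^{\le D}\|^2$ is the expectation of the part of
$$
\prod_{j=1}^k\Big(1+\sum_{l\ge3}c_{jl}^2t^l\Big)^n
$$
that has degree at most $D$ in $t$. Group the terms by their number $i$ of nonconstant factors, and use $\mathbb E|t|^{3i}\le(3i/r)^{3i/2}$. This gives
$$
\|\Lambda^{\le D}\|^2-1\le\sum_{1\le i\le D/3}\binom{kn}iB^i\Big(\frac{3i}r\Big)^{3i/2}\le\sum_{1\le i\le D/3}\big(C'\sqrt{i/r}\big)^i,
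$$
where $C'$ depends only on $(k,B,\theta)$. For $D\le cr$ with $c$ small, the sum tends to zero. Hence the two means of any polynomial of degree at most $cr$ differ by a vanishing multiple of its standard deviation under the null.
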